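\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand\IR{\mathbb{R}}
\newcommand\calO{\mathcal{O}}
\newcommand\calI{\mathcal{I}}
\newcommand\calP{\mathcal{P}}
\newcommand\calE{\mathcal{E}}
\newcommand\OUI{\mathcal{O}\cup\mathcal{I}}
\newcommand\fm{\hat f_{MoS}}
\DeclareMathOperator{\Med}{Median}
\DeclareMathOperator{\TV}{TV}

\title{Robust Kernel Density Estimation\\ with Unknown Smoothness and Unknown Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means kernel density estimator has an $L_\infty$ guarantee under arbitrary outliers, provided that it is tuned to the smoothness $\alpha$ of the density and to the number $|\calO|$ of outliers. When both are unknown, earlier impossibility theorems rule out the minimax rate over whole smoothness classes. We show that the obstruction comes from a negligible set of densities. An iterated median of kernel estimates, taken across bandwidths, attains the minimax rate $(\log n/n)^{\alpha/(2\alpha+d)}+(|\calO|/n)^{\alpha/(\alpha+d)}$ at almost every density of every H\"older class. It is only told that $|\calO|\le M$ for some $M=o(n)$, and its rate does not depend on $M$. The result follows from a finite-sample oracle inequality valid for all bounded uniformly continuous densities. For nonnegative kernels we also characterize the densities at which the number of outliers can be overestimated at the cost of a constant factor, and we determine the order of the best factor.
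\end{abstract}

\section{Introduction}

A narrow bump in a density estimate has two possible explanations. It may be a true feature of a rough density, or it may be a cluster of outliers lying on a smooth one. Knowing the smoothness, or knowing the number of outliers, tells the statistician which bumps to keep. In applications neither is usually available.

Robust variants of the Kernel Density Estimator (KDE) were proposed by \citet{kim} and \citet{vdm}. \citet{humbert} introduced MoM-KDE, the pointwise median of the KDEs computed on $S$ blocks, and analysed it with no assumption on the nature of the outliers. Their main result (Proposition~1 there) concerns $\alpha$-H\"older densities on $\IR^d$ with $\alpha\le1$. If $S>2|\calO|$ and the bandwidth is tuned to $\alpha$ and $S$, it bounds the $L_\infty$ error by a multiple of
\begin{equation}\label{eq:source}
(S\log n/n)^{\alpha/(2\alpha+d)} .
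\end{equation}
The bound thus depends on the number of outliers that the user fears, however few are present. The method has since been carried over to random forests \citep{wen} and to mixing sequences \citep{lovas}.

Optimal rates are known in Huber's model with contamination proportion $\varepsilon$. After the work of \citet{chen} on total variation, \citet{liu} treated pointwise loss, \citet{uppal} a family of losses that includes $L_\infty$, and \citet{zhang} the $L_p$ losses. For pointwise and uniform losses, contamination costs $\varepsilon^{\alpha/(\alpha+d)}$. \citet{liu} and \citet{zhang} construct estimators that adapt to $\alpha$ when $\varepsilon$ is known, or to $\varepsilon$ when $\alpha$ is known, and they prove that adapting to both is impossible. The doubly adaptive estimators of \citet{liu} and \citet{uppal} require the outliers to have a smooth or bounded density, which excludes clusters.

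Other impossibility theorems have been circumvented by setting a few signals aside. Adaptive confidence sets exist under self-similarity or polished tail conditions, which hold generically \citep{picard,gine,hoffmann,szabo}. In inverse problems, no rule that ignores the noise level works in the worst case \citep{bakushinskii}. Yet the quasi-optimality rule works on average, or under conditions on the noise and the signal \citep{bauer,kindermann}. We borrow this point of view. In our problem the perturbation is adversarial, so that only the density can be restricted.

\paragraph{Contributions.}
We introduce the Median-over-Scales KDE (MoS-KDE) and prove a finite-sample $L_\infty$ oracle inequality for it (Proposition~\ref{prop:main}). For every density, it matches the best kernel bound tuned to an upper bound $M$ on $|\calO|$, which already improves \eqref{eq:source}. When a certain peak-to-average ratio $\Gamma(f)$ is bounded, it matches the best kernel bound tuned to the \emph{true} $|\calO|$, even if $M=n$. For nonnegative kernels, $\Gamma(f)<\infty$ is also necessary for these two guarantees to hold together, and $\Gamma(f)$ is the right order of the constant (Proposition~\ref{prop:iff}). The ratio can be learnt from the contaminated data (Proposition~\ref{prop:learn}), and it is finite for almost every density of every smoothness class (Proposition~\ref{prop:generic}). Hence one estimator attains the minimax rate almost everywhere, with no extra logarithm, knowing neither the smoothness nor the number of outliers (Corollary~\ref{cor}). We know of no earlier result of this kind for arbitrary outliers. Proposition~\ref{prop:lower} shows that the rate cannot be improved, and that neither the exceptional set nor the bound $M=o(n)$ can be dropped from the corollary.

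\section{Median-over-Scales Kernel Density Estimation}

We use radial kernels with $\int K=1$, written as mixtures of Euclidean balls:
\begin{equation}\label{eq:kernel}
K(u)=\int \mathbf 1\{\|u\|\le r\}\,\mu(dr),\qquad
\bar K(u)=\int \mathbf 1\{\|u\|\le r\}\,|\mu|(dr),
\end{equation}
where $\mu$ is a finite signed measure on $(0,\infty)$. Put $a=\bar K(0)$ and $\kappa=\int\bar K\ge1$. For the Gaussian, exponential, uniform and triangular kernels, $\bar K=K$ and $\kappa=1$.

For $j\ge0$ let $h_j=2^{-j}$, $v_j=h_j^d$ and $K_j=v_j^{-1}K(\cdot/h_j)$, and define $\bar K_j$ in the same way. The KDE at scale $j$ and its envelope are
\[
\hat f_j(x)=\frac1n\sum_{i=1}^nK_j(x-X_i),\qquad
\hat p_j(x)=\frac1n\sum_{i=1}^n\bar K_j(x-X_i).
\]
The estimator uses the scales $0\le j\le J=\lceil d^{-1}\log_2n\rceil$.

\subsection{Outlier setup}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $f$. An adversary sees them, splits $\{1,\dots,n\}$ into two sets $\calO$ and $\calI$, and returns $X_1,\dots,X_n$ with $X_i=Y_i$ for $i\in\calI$. The other $X_i$ are arbitrary, and the adversary may randomize.

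The $\OUI$ framework used by \citet{humbert} is the case where $\calO$ is fixed in advance, so all our upper bounds apply to it. Our lower bounds use the freedom to choose $\calO$ after seeing the sample.

\subsection{MoS-KDE}

Outliers can make a KDE very high, but they cannot give it much mass. We therefore measure functions by their largest average over a set with the volume of one cell:
\[
\|g\|_{(j)}=\frac1{v_j}\,\sup_{|E|\le v_j}\int_E|g| .
\]
Here $E$ is any measurable set and $|E|$ is its Lebesgue measure. This is a classical norm on $L_1+L_\infty$ \citep{bennett}.

\begin{Definition}(Median-over-Scales KDE)\label{def:mos}
Let $\delta\in(0,1)$, $A\ge1$ and $0\le M\le n$. Set
\[
\tau=\frac4n\Big((d+1)\log(2n+1)+\log\frac8\delta\Big),\qquad
\tau_j=\frac{a\tau}{v_j},\qquad
\hat\sigma_j=\sqrt{\tau_j\max_{i\le j}\|\hat p_i\|_\infty}+2\tau_j ,
\]
and define the radii $R_j=\max(A\hat D_j,\hat B_j)$, where
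\begin{align*}
\hat D_j&=\max_{0\le k\le J}\Big(\|\hat f_k-K_j*\hat f_k\|_{(j)}-2\kappa\hat\sigma_k\Big)_+,\\
\hat B_j&=\max_{0\le k\le J}\Big(\|\hat f_k-K_j*\hat f_k\|_\infty-2\kappa\hat\sigma_k-\frac{8\kappa aM}{nv_k}\Big)_+ .
\end{align*}
Starting from $T_{J+1}=\hat f_J$, compute for $j=J,\dots,0$
\[
T_j(x)=\Med\big(\hat f_j(x)-R_j,\;T_{j+1}(x),\;\hat f_j(x)+R_j\big).
\]
The MoS-KDE is $\fm=T_0$.
\end{Definition}

Each coarse estimate thus limits how far the finer ones may move away from it. The statistic $\hat B_j$ is a bias estimate in the manner of \citet{gl}, protected against $M$ outliers, and the nested bands are related to the intersection of confidence intervals of \citet{gn}. The new ingredient is $\hat D_j$, which does not involve $M$. The parameter $A$ is chosen from the data in Section~\ref{sec:ae}.

\begin{Example}(A cluster of outliers)
Let $K\ge0$ and place $\varepsilon n$ outliers at one point. They add to $\hat f_k$ a spike of height $a\varepsilon/v_k$, which grows without bound at fine scales. A rule that compares KDEs in $L_\infty$ must know $\varepsilon$ to discount it. In the norm $\|\cdot\|_{(j)}$ the same spike has size at most $\varepsilon/v_j$ for every $k$, which is the order of the error it already causes in $\hat f_j$.
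\end{Example}

\subsection{Time complexity}

Once the $J+1$ radii are known, evaluating $\fm$ at a point takes $O(n\log n)$ operations. The radii require $O(\log^2n)$ convolutions and norms, computed once. MoM-KDE with a prescribed bandwidth has no such step. We treat these quantities as exact and do not study their discretization.

\section{Theoretical analysis}

We first compare MoS-KDE with an oracle that knows $f$ and $|\calO|$, and then deduce rates. All proofs are in the appendix.

\subsection{Setup and assumptions}

The following two assumptions are in force throughout.

\medskip\noindent\textbf{Assumption 1.} (Density) $f$ is bounded and uniformly continuous.

\smallskip\noindent\textbf{Assumption 2.} (Kernel) $K$ has the form \eqref{eq:kernel}, $\int K=1$, and all moments of $\bar K$ are finite.

\medskip
Write $f_j=K_j*f$, $B_j=\|f-f_j\|_\infty$ and $D_j=\|f-f_j\|_{(j)}$. Then $D_j\le B_j$ and $B_j\to0$. The \emph{oracle bound} with $m$ outliers is
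\[
\Phi(f,m)=\min_{0\le j\le J}\{B_j+N_j(m)\},\qquad
N_j(m)=\sqrt{\frac{\|f\|_\infty\tau}{v_j}}+\frac{\tau+m/n}{v_j}.
\]

\begin{Definition}(Peak-to-average ratio)
Let $\Gamma(f)=\sup_{j\ge0}B_j/D_j\in[1,\infty]$, with $0/0=1$. We call $f$ \emph{regular} if $\Gamma(f)<\infty$.
\end{Definition}

Each single ratio is finite, so regularity only concerns large $j$. It asks that the bias at bandwidth $h$ be comparable to its maximum on some set whose volume is of order $h^d$. This set may have any shape.

\begin{Example}(Self-similar densities)\label{ex:ss}
If $B_{j+r}\le B_j/(4\kappa)$ for some $r\ge1$ and all large $j$, then $f$ is regular. This covers the self-similarity condition $B_j\asymp h_j^\alpha$ of \citet{gine}. With a nonnegative kernel it covers all finite Gaussian mixtures, for which $B_j\asymp h_j^2$.
\end{Example}

\begin{Definition}(Smoothness classes)
Let $\ell\ge0$ be an integer and $L>0$. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, and vanish only at $0$. Put
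\[
\Omega(h)=h^\ell\omega(h),\qquad
[g]=\max_{|\beta|=\ell}\,\sup_{x\ne y}\frac{|\partial^\beta g(x)-\partial^\beta g(y)|}{\omega(\|x-y\|)} .
\]
The class $\calP=\calP(\Omega,L)$ consists of the $C^\ell$ densities on $\IR^d$ with $[f]\le L$. The H\"older class $\calP(\alpha,L)$, $\alpha>0$, is the case $\ell=\lceil\alpha\rceil-1$ and $\Omega(h)=h^\alpha$.
\end{Definition}

Statements about $\calP$ also use the next assumption.

\medskip\noindent\textbf{Assumption 3.} (Order) $\int u^\beta K(u)\,du=0$ for $1\le|\beta|\le\ell$.

\medskip
It is automatic for $\ell\le1$. A radial Schwartz kernel whose Fourier transform equals $1$ near the origin satisfies Assumptions 2 and 3 for all $\ell$ at once.

Define $s_1$ and $s_2$ by $\Omega(s_1)^2s_1^d=\log n/n$ and $\Omega(s_2)s_2^d=\Omega(1)m/n$, and let $r_n(m)=\Omega(s_1)+\Omega(s_2)$. This is the minimax rate on $\calP$ with $m$ outliers. For H\"older classes,
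\[
r_n(m)=\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+d}}+\Big(\frac mn\Big)^{\frac\alpha{\alpha+d}} .
\]
The letter $C$ denotes constants that depend only on $K$ and $d$. Constants written $C_\calP$ or $c_\calP$ are positive and may also depend on the class. For $\delta=1/n$ and $n\ge C_\calP$, the usual balance of terms gives
\begin{equation}\label{eq:rate}
\Phi(f,m)\le C_\calP\,r_n(m)\qquad\text{for all }f\in\calP\text{ and }0\le m\le n .
\end{equation}

\subsection{$L_\infty$ error-bound of MoS-KDE}

The analysis starts from two bounds on the ordinary KDE. In the second one, the contribution of the outliers does not depend on the bandwidth of the estimate.

\begin{lemma}(Error-bounds of the KDE with outliers)\label{lem:kde}
There is an event $\calE$, determined by $Y_1,\dots,Y_n$ and of probability at least $1-\delta$, on which, for every contamination and all $j,k\ge0$,
\[
\|\hat f_k-f_k\|_\infty\le\hat\sigma_k+\frac{4a|\calO|}{nv_k},\qquad
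\|\hat f_k-f_k\|_{(j)}\le\hat\sigma_k+\frac{4\kappa|\calO|}{nv_j},\qquad
\hat\sigma_k\le CN_k(|\calO|).
\]
\end{lemma}

Our main inequality follows.

\begin{proposition}($L_\infty$ oracle inequality for MoS-KDE)\label{prop:main}
On $\calE$, for all $A\ge1$, all $M$, and every contamination with $|\calO|\le M$,
\[
\|\fm-f\|_\infty\le CA\,\Phi(f,|\calO|)+\min\Big\{\sup_{j\ge0}\,(B_j-AD_j)_+\,,\;C\,\Phi(f,M)\Big\}.
\]
In particular:
\begin{itemize}
\item[(i)] for every $f$, the error is at most $CA\,\Phi(f,M)$;
\item[(ii)] if $\Gamma(f)\le A$, the error is at most $CA\,\Phi(f,|\calO|)$, even when $M=n$.
\end{itemize}
\end{proposition}

Part (i) already improves \eqref{eq:source} on the whole H\"older class, with no knowledge of $\alpha$. Indeed, fix $A$ and take $M=S$. With $\delta=1/n$ the error is of order $r_n(S)$. With $\delta=e^{-S}$, a higher confidence than in \citet{humbert}, it is of order $((S+\log n)/n)^{\alpha/(2\alpha+d)}$. Bounds of type (i) are what Lepski's method gives when the contamination level is known \citep{liu,zhang}.

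Part (ii) is the main gain, since $M$ is replaced by the true number of outliers. Table~\ref{tab} gives an instance.

\begin{table}[ht]
\centering
\caption{Error bounds, up to logarithms, for $d=\alpha=1$ and $|\calO|=n^{0.4}$, when the user only knows that $|\calO|\le M=n^{0.9}$.}\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method}&\textbf{Densities}&\textbf{Bound}\\
\midrule
MoM-KDE, bound \eqref{eq:source}&all&$n^{-1/30}$\\
Minimax estimator tuned to $M$&all&$n^{-1/20}$\\
MoS-KDE&all&$n^{-1/20}$\\
MoS-KDE&$\Gamma(f)\le A$&$n^{-3/10}$\\
Minimax estimator that is told $|\calO|$&all&$n^{-3/10}$\\
\bottomrule
\end{tabular}
\end{table}

We next show that no weaker condition on $f$ would do. Take $\delta=1/n$ and $\varepsilon\in(0,1]$, and put $M=\lfloor\varepsilon n\rfloor$. Call a sequence of estimators \emph{$\Lambda$-robust at level $\varepsilon$} if it has a guarantee of type (i). That is, for every $n\ge2$, every density $u$ satisfying Assumption~1 and every adversary with $|\calO|\le M$, its error is at most $\Lambda\Phi(u,M)$ with probability at least $1/2$.

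Let $\Lambda^*(f)$ be the infimum of the numbers $\Lambda$ such that, at every level, some $\Lambda$-robust sequence is $L_\infty$-consistent at $f$ on samples without outliers. These estimators may be designed for this particular $f$.

\begin{proposition}(Regularity is necessary and sufficient)\label{prop:iff}
If $K\ge0$, then for every $f$,
\[
\frac{\Gamma(f)-1}{a+5}\le\Lambda^*(f)\le C\,\Gamma(f).
\]
\end{proposition}

There is therefore a dichotomy. If $f$ is regular, MoS-KDE with $A\ge\Gamma(f)$ keeps guarantee (i) and attains the oracle bound at $f$ for every smaller number of outliers. If $f$ is not regular, then for every $\Lambda$ there is a level at which no $\Lambda$-robust method is even consistent at $f$ on clean data.

\subsection{Adaptation at almost every density}\label{sec:ae}

The parameter $A$ can be read from the data. Set
\[
\hat A=\max\Big\{1,\;\max_{0\le j\le J}\frac{2\kappa\hat B_j}{\hat D_j+\hat\sigma_j+M/(nv_j)}\Big\}.
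\]

\begin{proposition}(Data-driven choice of $A$)\label{prop:learn}
Let $f$ be regular. There is $\varepsilon_0>0$, depending only on $f$ and $K$, such that the following holds whenever $\tau+M/n\le\varepsilon_0$. Let $\Gamma(f)\le A_{\max}\le\infty$ and run MoS-KDE with $A=\min(\hat A,A_{\max})$. Then on $\calE$, for every contamination with $|\calO|\le M$,
\[
\|\fm-f\|_\infty\le C\,\Gamma(f)\,\Phi(f,|\calO|).
\]
\end{proposition}

The cap $A_{\max}$ is optional. With it, Proposition~\ref{prop:main}(i) still bounds the error by $CA_{\max}\Phi(f,M)$ at every density, regular or not.

It remains to see how common regular densities are. We say that a property holds for \emph{almost every} density in $\calP$ if it holds in the sense of part (i) below. This follows the idea of prevalence \citep{hunt,anderson}: an arbitrarily small random perturbation of any starting point has the property with probability one.

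\begin{proposition}(Almost every density is regular)\label{prop:generic}
Let $\calP$ be any smoothness class.
\begin{itemize}
\item[(i)] There is a random density $G\in\calP$ such that, for every $f\in\calP$ and every $\eta\in(0,1]$, the density $F=(1-\eta)f+\eta G$ is almost surely regular. Moreover, $\Gamma(F)\le C_\calP/\eta$ with probability at least $1/2$.
\item[(ii)] The regular densities contain an open dense subset of $\calP$ for the distance $[f-f']$.
\end{itemize}
\end{proposition}

Similar statements for self-similar functions appear in \citet{gine} and \citet{hoffmann}. Here the modulus $\omega$ is arbitrary. For a logarithmic modulus, the proof gives regular densities with $B_j\asymp1/j$, which are not covered by Example~\ref{ex:ss}.

Propositions~\ref{prop:learn} and \ref{prop:generic}, together with \eqref{eq:rate}, give the result announced in the abstract.

\begin{corollary}(Adaptation to the smoothness and to the number of outliers)\label{cor}
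Fix any sequence $M_n=o(n)$, for instance $n/\log n$. Run MoS-KDE with $\delta=1/n$, $M=M_n$ and $A=\hat A$. For every class $\calP$, almost every $f\in\calP$ and all $n$ large enough (depending on $f$), with probability at least $1-1/n$,
\[
\|\fm-f\|_\infty\le C_\calP\,\Gamma(f)\,r_n(|\calO|)
\]
for all contaminations with $|\calO|\le M_n$, and $\Gamma(f)<\infty$.
\end{corollary}

\subsection{Lower bounds}

The last proposition shows that each restriction in Corollary~\ref{cor} is needed. Errors are measured in $L_\infty$, and estimators may be randomized.

\begin{proposition}(Limits of adaptation)\label{prop:lower}\leavevmode
\begin{itemize}
\item[(i)] Let $f\in\calP$, $\eta\in(0,1]$, $n\ge C_\calP$ and $m\in\{0,\dots,n\}$. Every estimator has error at least $c_\calP\,\eta\,r_n(m)$ with probability at least $1/4$, for some density in $(1-\eta)f+\eta\calP$ and some adversary with $|\calO|\le m$.
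\item[(ii)] Let $1\le m_n=o(n)$ and $\rho_n=(m_n/n)^{\alpha/(\alpha+d)}$. Suppose that an estimator has error $o_{\mathbb P}(\rho_n)$ at each smooth compactly supported density, uniformly over adversaries with $|\calO|\le m_n$. Then there is a fixed $f\in\calP(\alpha,L)$ at which, without outliers, its error is at least $c_\calP\rho_n$ with probability at least $1/2$ for infinitely many $n$.
\item[(iii)] Suppose that an estimator is consistent, without outliers, at every regular density. Then for every $f$ there are adversaries with $|\calO|=o(n)$ under which its error tends to infinity in probability.
\end{itemize}
\end{proposition}

By (i), the rate cannot be improved uniformly on any nonempty open subset of $\calP$, so restricting to regular densities does not change the minimax rate. By (ii) with $m_n=\lfloor n/\log n\rfloor$, Corollary~\ref{cor} cannot hold at \emph{every} density of two H\"older classes with different exponents. This is a version of the theorem of \citet{liu} in which the bad density does not move with $n$. By (iii), some bound $M_n=o(n)$ must be specified in the corollary, although its size does not enter the rate.

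\section{Conclusion}

Taking medians across bandwidths removes the two pieces of prior knowledge on which the $L_\infty$ bound for MoM-KDE relies. The resulting estimator attains the minimax rate for the true smoothness and the true number of outliers at almost every density. The exceptional densities are described by one ratio, which also gives the order of the constant that adaptation costs.

Two questions are left open. The necessity in Proposition~\ref{prop:iff} is proved for nonnegative kernels and for an adversary who chooses which points to replace. When outliers can only be added, a weaker one-sided condition may be enough. Also, this study is theoretical, and a numerical evaluation would require a finer calibration of the constants in Definition~\ref{def:mos}.

\appendix
\begin{center}\large APPENDIX\end{center}

\section{Technical proofs}

Throughout, $g_j=f-f_j$ and $e_j=\hat f_j-f_j$.

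\subsection{Preliminaries}

\paragraph{The norm $\|\cdot\|_{(j)}$.}
It is translation invariant and satisfies
\begin{equation}\label{eq:n1}
\|g\|_{(j)}\le\min\big(\|g\|_\infty,\ \|g\|_1/v_j\big).
\end{equation}
By Minkowski's inequality, the map $g\mapsto K_k*g$ has norm at most $\kappa$, and $g\mapsto g-K_k*g$ has norm at most $2\kappa$. This holds for $\|\cdot\|_{(j)}$ and for $\|\cdot\|_\infty$.

Let $t=\|g\|_{(j)}$. The set $\{|g|>t\}$ has measure at most $v_j$, since otherwise $|g|$ would have average larger than $t$ on a subset of measure $v_j$. Therefore
\begin{equation}\label{eq:n2}
\int(|g|-t)_+\le v_jt,\qquad\text{and hence}\qquad
\|K_k*g\|_\infty\le\Big(\|K\|_1+\frac{av_j}{v_k}\Big)t .
\end{equation}
The second bound uses $|g|\le t+(|g|-t)_+$ and $\|K_k\|_\infty\le a/v_k$.

\paragraph{Proof of Example~\ref{ex:ss}.}
Convolutions commute, so $g_j=K_k*g_j+(g_k-K_j*g_k)$. With $k=j+r$, \eqref{eq:n2} gives
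\[
B_j\le(\kappa+a2^{rd})D_j+2\kappa B_{j+r}.
\]
Thus $B_j\le2(\kappa+a2^{rd})D_j$ for all large $j$. \qed

\paragraph{Proof of \eqref{eq:rate}.}
Concavity gives $\omega(hr)\le(1+r)\omega(h)$. Taylor's formula and Assumptions 2 and 3 then give
\begin{equation}\label{eq:bias}
\|g-K_j*g\|_\infty\le C_\calP\,[g]\,\Omega(h_j).
\end{equation}
In particular, $f\in\calP$ satisfies $\|f\|_\infty\le a+B_0\le C_\calP$. It is also the uniform limit of the uniformly continuous functions $f_j$, so it satisfies Assumption~1.

For large $n$, the number $s=\max(s_1,s_2)$ lies in $[n^{-1/d},1]$. Choose $j\le J$ with $s\le h_j<2s$. Then $B_j\le C_\calP\Omega(s)$, $\tau/v_j\le C\Omega(s_1)^2$ and $m/(nv_j)\le\Omega(s_2)/\Omega(1)$, which proves \eqref{eq:rate}.

For a H\"older class and any $\delta$ with $\tau\le C$, take instead $h_j$ of order $\max\{\tau^{1/(2\alpha+d)},(m/n)^{1/(\alpha+d)}\}$. This gives $\Phi(f,m)\le C_\calP\{\tau^{\alpha/(2\alpha+d)}+(m/n)^{\alpha/(\alpha+d)}\}$, the bound used in the comparison with \eqref{eq:source}. \qed

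\paragraph{Imitation.}
Let $u$ and $f$ be densities and $\TV(u,f)=\frac12\|u-f\|_1$. Couple an i.i.d.\ sample from $u$ with an i.i.d.\ sample from $f$, maximally in each coordinate. They differ in a $\mathrm{Binomial}(n,\TV(u,f))$ number of places.

When the inliers come from $u$, the adversary \emph{imitates $f$ with budget $m$} by returning the second sample if this number is at most $m$, and the first sample otherwise. In the former case we say that the imitation succeeds. For $m\ge1$, Markov's inequality shows that it fails with probability at most $n\TV(u,f)/m$.

\paragraph{Bumps.}
Given $\calP$, fix a smooth compactly supported density $f_*$ which equals a constant $c_*>0$ on $[0,1]^d$ and has $[f_*]\le L/2$. A wide dilation of a smooth compactly supported density that is constant and positive near the origin will do, because $\omega(r)\ge\omega(1)\min(1,r)$.

Fix a smooth $\psi$ supported in $[0,1]^d$ with $\int\psi=0$ and $\|\psi\|_\infty=1$. For a cube $Q=z+[0,s]^d\subset[0,1]^d$, put
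\[
\psi_Q=\Omega(s)\,\psi\big((\cdot-z)/s\big).
\]
Over a distance $r$, the derivatives of order $\ell$ of $\psi_Q$ vary by at most $C_\calP\,\omega(s)\min(1,r/s)\le C_\calP\,\omega(r)$. If cubes have disjoint interiors, at most two of their bumps contribute at any pair of points. Hence, for all sufficiently small $c>0$, depending only on $\calP$,
\begin{equation}\label{eq:bumps}
f_*+c\sum_Q\pm\psi_Q\in\calP
\end{equation}
for every finite or countable family of such cubes and all signs. Infinite sums converge in $C^\ell$ because the sides tend to zero.

\subsection{Proof of Lemma~\ref{lem:kde}}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}. Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$. Consider a class of sets with shatter coefficients $\mathbb S(\cdot)$, and put $t=\frac4n(\log\mathbb S(2n)+\log(4/\delta'))$. Then each of the inequalities
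\[
P(E)-P_n(E)\le\sqrt{tP(E)},\qquad P_n(E)-P(E)\le\sqrt{tP_n(E)}
\]
holds for all $E$ in the class with probability at least $1-\delta'$.

Closed Euclidean balls have VC dimension $d+1$, so $\mathbb S(2n)\le(2n+1)^{d+1}$. Apply the result to $Y_1,\dots,Y_n$ with $\delta'=\delta/2$, and let $\calE$ be the event that both inequalities hold for all balls with $t=\tau$. The first one implies $\sqrt{P(E)}\le\sqrt{P_n(E)}+\sqrt\tau$. So on $\calE$, for all balls,
\[
|P_n(E)-P(E)|\le\sqrt{\tau P_n(E)}+\tau,\qquad P_n(E)\le2P(E)+\tau .
\]
Let $\hat f_k^\circ=K_k*P_n$ and $\hat p_k^\circ=\bar K_k*P_n$. Take for $E$ the ball of centre $x$ and radius $rh_k$, and integrate against $v_k^{-1}|\mu|(dr)$. Since $|\mu|$ has mass $a$, the Cauchy--Schwarz inequality gives, at every point,
\[
|\hat f_k^\circ-f_k|\le\sqrt{\tau_k\hat p_k^\circ}+\tau_k,\qquad
\hat p_k^\circ\le2\kappa\|f\|_\infty+\tau_k .
\]

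Now put $\varepsilon=|\calO|/n$ and
\[
w_k(x)=\frac1n\sum_{i\in\calO}\big(\bar K_k(x-X_i)+\bar K_k(x-Y_i)\big).
\]
Then $\|w_k\|_\infty\le2a\varepsilon/v_k$ and $\|w_k\|_1=2\kappa\varepsilon$. Both $|\hat f_k-\hat f_k^\circ|$ and $|\hat p_k-\hat p_k^\circ|$ are at most $w_k$. Using $\sqrt{\tau_kw_k}\le\tau_k+w_k$, we get
\[
|e_k|\le\sqrt{\tau_k(\hat p_k+w_k)}+\tau_k+w_k\le\hat\sigma_k+2w_k .
\]
With \eqref{eq:n1}, this gives the first two claims. For $i\le k$ we also have $\|\hat p_i\|_\infty\le2\kappa\|f\|_\infty+\tau_k+2a\varepsilon/v_k$, which gives the third. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

Work on $\calE$, and write $m=|\calO|\le M$ and $\Phi=\Phi(f,m)$. By Lemma~\ref{lem:kde}, $\|e_k\|_\infty\le CN_k(m)$.

\paragraph{Step 1: the radii.}
We have
\[
\hat f_k-K_j*\hat f_k=K_k*g_j+(e_k-K_j*e_k).
\]
Take each of the two norms, apply Lemma~\ref{lem:kde}, and subtract the thresholds of Definition~\ref{def:mos}. This gives
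\begin{equation}\label{eq:up}
\hat D_j\le\kappa D_j+\frac{8\kappa^2m}{nv_j},\qquad \hat B_j\le\kappa B_j .
\end{equation}
In the other direction, $(\hat f_k-K_j*\hat f_k)-g_j=(\hat f_k-f)-K_j*(\hat f_k-f)$. Both norms of this function are at most $C(B_k+N_k(m))$. The threshold in $\hat D_j$ is at most $CN_k(m)$, and the one in $\hat B_j$ is at most $CN_k(M)$. Choosing the best $k$ in each case gives
\begin{equation}\label{eq:low}
\hat D_j\ge D_j-C\Phi,\qquad \hat B_j\ge B_j-C\Phi(f,M).
\end{equation}

\paragraph{Step 2: the medians.}
For real numbers $z,T,y$ and $R\ge0$,
\[
|\Med(z-R,T,z+R)-y|\le\max\{|T-y|,\ |z-y|-R\}.
\]
This is clear if $|T-z|\le R$. If $T>z+R$, the median is $z+R$. Its distance to $y$ is at most $|T-y|$ when $y\le z+R$, and equals $|z-y|-R$ otherwise. The case $T<z-R$ is symmetric.

Since $|T_j-\hat f_j|\le R_j$, applying this inequality at the scales $j-1,\dots,0$ gives, for every $j\le J$,
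\begin{equation}\label{eq:nest}
\|\fm-f\|_\infty\le\max_{i\le j}\|e_i\|_\infty+\max\Big\{B_j+R_j,\ \max_{i<j}\,(B_i-R_i)\Big\}.
\end{equation}

\paragraph{Step 3: the oracle scale.}
Let $j$ attain the minimum in $\Phi$. Since $N_i(m)$ increases with $i$, the first term of \eqref{eq:nest} is at most $C\Phi$. By \eqref{eq:up} and $D_j\le B_j$, we have $B_j+R_j\le CA\Phi$. By \eqref{eq:low}, for every $i\le J$,
\[
B_i-R_i\le\min\{B_i-AD_i+CA\Phi,\ C\Phi(f,M)\}.
\]
This proves the main inequality. Part (i) follows because $\Phi\le\Phi(f,M)$, and part (ii) because $B_i\le AD_i$ when $\Gamma(f)\le A$. \qed

\subsection{Proof of Proposition~\ref{prop:iff}}

\paragraph{Upper bound.}
Let $f$ be regular, and use MoS-KDE with $A=\Gamma(f)$ and $M=\lfloor\varepsilon n\rfloor$. It is $C\Gamma(f)$-robust by Proposition~\ref{prop:main}(i). It is consistent at $f$ by Proposition~\ref{prop:main}(ii), since $\Phi(f,0)\to0$.

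\paragraph{Lower bound.}
Fix $j$ with $t=D_j>0$. We cut off the peaks of $g_j$ while preserving its integral. The functions $\phi_\pm(s)=\int(\pm g_j-s)_+$ are continuous and nonincreasing on $[0,\infty)$. They agree at $s=0$ because $\int g_j=0$. So there are $t_+,t_-\in[0,t]$ with
\[
\phi_+(t_+)=\phi_-(t_-)=\max\{\phi_+(t),\phi_-(t)\}\le v_jt ,
\]
where the last inequality is \eqref{eq:n2}. Put
\[
\tilde g=\Med(-t_-,\,g_j,\,t_+),\qquad u=f_j+\tilde g .
\]
Then $\int u=1$, and $u\ge\min(f,f_j)\ge0$ because $K\ge0$. Thus $u$ is a bounded uniformly continuous density, and
\[
\TV(u,f)\le v_jt,\qquad \|u-f\|_\infty\ge B_j-t .
\]
Moreover $u-K_j*u=K_j*g_j+\tilde g-K_j*\tilde g$. By \eqref{eq:n2} and $\|K\|_1=1$, this function is bounded by $(a+3)t$.

Take $\varepsilon=\min(1,2v_jt)$ and $M=\lfloor\varepsilon n\rfloor$. Evaluating the oracle bound of $u$ at scale $j$ gives
\[
\limsup_{n\to\infty}\Phi(u,M)\le(a+5)t .
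\]
Consider estimators that are $\Lambda$-robust at level $\varepsilon$ and consistent at $f$. Draw the inliers from $u$ and imitate $f$ with budget $M$. The imitation succeeds with probability tending to one, by the law of large numbers, or trivially if $\varepsilon=1$. The estimate therefore converges to $f$ in probability. It is also within $\Lambda\Phi(u,M)$ of $u$ with probability at least $1/2$. Hence
\[
B_j-t\le\|u-f\|_\infty\le\Lambda(a+5)t .
\]
Divide by $t=D_j$ and take the supremum over $j$. \qed

\subsection{Proof of Proposition~\ref{prop:learn}}

Work on $\calE$. Write $\Gamma=\Gamma(f)$, $\Phi=\Phi(f,|\calO|)$ and $U_j=\hat D_j+\hat\sigma_j+M/(nv_j)>0$.

\paragraph{Step 1: $\hat A\ge\Gamma$.}
This is clear if $\Gamma=1$. Otherwise fix $i$ with $B_i>\frac23\Gamma D_i>0$. As $\tau+M/n\to0$, we have $J\to\infty$, $N_i(M)\to0$ and $\Phi(f,M)\to0$. By \eqref{eq:up}, \eqref{eq:low} and Lemma~\ref{lem:kde},
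\[
\hat A\ge\frac{2\kappa\,(B_i-C\Phi(f,M))}{\kappa D_i+CN_i(M)} .
\]
The right side is deterministic and tends to $2B_i/D_i>\Gamma$. Choose $\varepsilon_0$ so that $J\ge i$ and the right side is at least $\Gamma$ whenever $\tau+M/n\le\varepsilon_0$. Then $\Gamma\le A\le\hat A$.

\paragraph{Step 2: a large $\hat A$ does no harm.}
If $\hat A\le4\kappa^2\Gamma$, the claim follows from Proposition~\ref{prop:main}(ii), which holds on $\calE$ for all values of $A$ simultaneously.

Otherwise let $j$ attain the maximum in $\hat A$. By \eqref{eq:up} and \eqref{eq:low},
\[
4\kappa^2\Gamma U_j\le\hat AU_j=2\kappa\hat B_j\le2\kappa^2B_j\le2\kappa^2\Gamma D_j\le2\kappa^2\Gamma(U_j+C\Phi).
\]
Comparing the two ends gives $U_j\le C\Phi$, and then $B_j\le C\Gamma\Phi$. Also
\[
R_j\le\max(\hat AU_j,\hat B_j)\le2\kappa^2B_j .
\]
Since $\hat\sigma_i$ increases with $i$, Lemma~\ref{lem:kde} gives $\|e_i\|_\infty\le CU_j\le C\Phi$ for all $i\le j$. Finally, $A\ge\Gamma$ and \eqref{eq:low} give $B_i-R_i\le\Gamma(D_i-\hat D_i)\le C\Gamma\Phi$ for all $i\le J$. Inequality \eqref{eq:nest} at this scale $j$ completes the proof. \qed

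\subsection{Proof of Proposition~\ref{prop:generic}}

\paragraph{Step 1: the random density.}
Let $\rho\in(0,1/8]$ be a constant chosen below. For each $j\ge0$ take $j+2$ cubes $Q_{jk}$ of side $\rho h_j$, with corners spaced $h_j/8$ apart along one edge of $[0,1]^d$. Since $\sum_j(j+2)h_j/8=3/4$, the cubes of all the scales can be placed with disjoint interiors. With independent uniform signs $\xi_{jk}$, put
\[
W_j=\sum_{k=1}^{j+2}\xi_{jk}\psi_{Q_{jk}},\qquad G=f_*+c\sum_{j\ge0}W_j .
\]
By \eqref{eq:bumps}, $G\in\calP$.

Write $\bar K(u)=\bar k(\|u\|)$. The profile $\bar k$ is bounded, nonincreasing and integrable on $[0,\infty)$. By the spacing of the cubes,
\[
\|K_j*W_j\|_\infty\le C\rho^d\,\Omega(\rho h_j)\sum_{l\ge0}\bar k(l/8)\le\tfrac12\|\psi\|_1\,\Omega(\rho h_j),
\]
once $\rho$ is small enough, depending only on $K$ and $\psi$.

\paragraph{Step 2: a lower bound at each scale.}
Let $F=(1-\eta)f+\eta G$, which lies in the convex set $\calP$. Fix $j$ and condition on the signs of all other scales. Then
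\[
F-K_j*F=Z+c\eta W_j-c\eta K_j*W_j
\]
for a fixed function $Z$. On a cube $Q=Q_{jk}$ we have $W_j=\xi_{jk}\psi_Q$. By the triangle inequality, at least one of the two values of $\xi_{jk}$ gives
\[
\int_Q|Z+c\eta\xi_{jk}\psi_Q|\ge c\eta\|\psi_Q\|_1=c\eta\|\psi\|_1\,\Omega(\rho h_j)\,|Q| .
\]
With probability at least $1-2^{-j-2}$, this happens on one of the $j+2$ cubes. On that cube, Step~1 shows that $\int_Q|F-K_j*F|$ is at least half of the right side. Now $|Q|=\rho^dv_j$, and concavity gives $\Omega(\rho h_j)\ge\rho^{\ell+1}\Omega(h_j)$. Therefore
\begin{equation}\label{eq:gen}
D_j(F)\ge c_\calP\,\eta\,\Omega(h_j)\qquad\text{with probability at least }1-2^{-j-2}.
\end{equation}

\paragraph{Step 3: conclusion.}
Let $\mathcal U$ be the set of $f'\in\calP$ with $\liminf_jD_j(f')/\Omega(h_j)>0$. Its elements are regular by \eqref{eq:bias}. By \eqref{eq:gen} and the Borel--Cantelli lemma, $F\in\mathcal U$ almost surely. With probability at least $1/2$, the inequality in \eqref{eq:gen} holds for all $j$, and then $\Gamma(F)\le C_\calP/\eta$. This proves (i).

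The set $\mathcal U$ is dense because $[F-f]\le2L\eta$. It is open because \eqref{eq:bias} gives $|D_j(f)-D_j(f')|\le C_\calP[f-f']\Omega(h_j)$. This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Part (i).}
First let $\eta=1$. The two terms of $r_n(m)$ come from standard constructions \citep{khas,liu}, which we include because the modulus is general.

Place $q=\lfloor1/s_1\rfloor^d$ cubes of side $s_1$ with disjoint interiors in $[0,1]^d$, and let $f_Q=f_*+c\psi_Q$. Since $\Omega(s)\ge\Omega(1)s^{\ell+1}$ on $[0,1]$, the number $q$ is at least a fixed positive power of $n$ for large $n$. The bumps have zero integral and do not overlap. So the $\chi^2$ divergence of the uniform mixture of the laws $f_Q^{\otimes n}$ from $f_*^{\otimes n}$ is
\[
\frac1q\Big\{\Big(1+\frac{c^2\|\psi_Q\|_2^2}{c_*}\Big)^n-1\Big\}\le\frac{n^{c^2/c_*}}q .
\]
This tends to zero if $c$ is small. Each $f_Q$ is at distance $c\Omega(s_1)$ from $f_*$. Hence, for large $n$ and without outliers, any estimator errs by at least $c\Omega(s_1)/2$ with probability at least $1/4$ at one of these densities.

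If $m\ge1$, take one cube $Q$ of side $s_2$. For small $c$,
\[
\TV(f_*,f_Q)\le c\,\Omega(1)m/n\le m/(2n).
\]
With inliers from $f_*$, the imitation of $f_Q$ with budget $m$ succeeds with probability at least $1/2$. When it does, the estimator sees the same data in both problems, and errs by at least $c\Omega(s_2)/2$ in one of them. So in one of the two problems this error has probability at least $1/4$. Taking the larger of the two terms proves the case $\eta=1$.

For general $\eta$, start from a contaminated sample with inlier density $g\in\calP$. Independently for each index, with probability $1-\eta$, replace the observation by a fresh draw from $f$. The result is a contaminated sample with inlier density $(1-\eta)f+\eta g$ and no additional outliers. An estimator $\hat f$ of this density gives the estimator $(\hat f-(1-\eta)f)/\eta$ of $g$, to which the case $\eta=1$ applies.

\paragraph{Part (ii).}
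Take $c\le1/8$ in \eqref{eq:bumps}. We choose inductively sample sizes $n_1<n_2<\cdots$ and consecutive cubes $Q_k$ along an edge of $[0,1]^d$, of sides
\[
b_k=(m_{n_k}/n_k)^{1/(\alpha+d)} .
\]
At step $k$, the density $u_k=f_*+c\sum_{i<k}\psi_{Q_i}$ is already defined, and it is smooth with compact support. Choose $n_k$ so large that two conditions hold. First, $b_k\le b_{k-1}/2$, with $b_0=1$. Second, the error at $u_k$ is at most $cb_k^\alpha/2$ with probability at least $3/4$, under every adversary with budget $m_{n_k}$.

Let $f=f_*+c\sum_k\psi_{Q_k}\in\calP(\alpha,L)$. Then
\[
\|f-u_k\|_\infty=cb_k^\alpha,\qquad
\TV(f,u_k)\le2cb_k^{\alpha+d}\le\frac{m_{n_k}}{4n_k}.
\]
With inliers from $u_k$, the imitation of $f$ succeeds with probability at least $3/4$. So on a clean sample of size $n_k$ from $f$, the estimate is within $cb_k^\alpha/2$ of $u_k$ with probability at least $1/2$. Its distance to $f$ is then at least $cb_k^\alpha/2=c\rho_{n_k}/2$.

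\paragraph{Part (iii).}
The argument is in the spirit of \citet{donoho}. For $k\ge1$, take a smooth compactly supported density with maximum at least $2k$ and at $L_1$ distance at most $1/(2k)$ from $f$. It belongs to $\calP(1,L)$ for some $L$. Proposition~\ref{prop:generic} with $\eta=1/(4k)$ then gives a regular density $u_k$ with $\|u_k\|_\infty\ge k$ and $\TV(u_k,f)\le1/(2k)$.

With inliers from $f$, the imitation of $u_k$ with budget $\lfloor n/k\rfloor$ succeeds with probability tending to one. By consistency at $u_k$, there is $n_k$ such that, for all $n\ge n_k$, the error at $f$ is at least $k-1-\|f\|_\infty$ with probability at least $1-1/k$. Take the $n_k$ increasing, and use the $k$-th adversary for $n_k\le n<n_{k+1}$. Then $|\calO|=o(n)$ and the error tends to infinity in probability. \qed

\end{document}
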